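# How many samples are needed to trust the bias–variance formula?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected excess risk of kernel ridge regression is often summarized by a formula that involves only the population operator. Cabannes and Vigogna bounded the error of this formula when the sample size $n$ exceeds the cube of the effective dimension. They conjectured a relative error $O(\mathcal N_+/n)$, where $\mathcal N_+$ is the maximal leverage. We determine when this conjecture holds. The threshold is $\mathcal N_\star=\sup_{\nu\ge1}\mathcal N_+(K/\nu)\log(e\nu)$, which involves the leverage at all stronger regularizations. For $n\ge C\mathcal N_\star$, the conjecture is true for every kernel and every square-integrable target, with optimal first-order constants. For $n\le\mathcal N_\star$, a perturbation that changes the maximal leverages by a factor at most four makes the formula wrong by a factor exponential in $n/\mathcal N_+$.

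## 1 Introduction

A learning curve describes how the error of an algorithm decreases as data accumulate. For kernel ridge regression, a convenient prediction of this curve is obtained by replacing the empirical covariance with its expectation. The result is the sum of a bias and a variance, both explicit in the spectral decomposition of the kernel.

This paper asks how large the sample must be for that replacement to be accurate. The obstacle is that a random sample can leave holes, that is, directions which matter for the population but are barely observed. Matrix concentration excludes all holes at once, at the price of a logarithm of the dimension. We instead measure how much the holes contribute to the expected risk, which leads to a sharp threshold.

**Related work.** Our starting point is the high-sample theorem of Cabannes and Vigogna [1] and the conjecture that follows it, both recalled in Section 2.1.

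Upper bounds through operator concentration are given in [2, 3, 4]. The closest of these is by Hsu, Kakade and Zhang [4]. It holds with high probability and needs $n\gtrsim\mathcal N_+\log\mathcal N_1$. Mourtada and Rosasco [5] avoid logarithms by an exchangeability argument. Their bound is effective for $n\gtrsim\sup_xk(x,x)$, and its bias and variance terms are larger than those of the population formula.

Li, Gan, Shi and Lin [6] prove the formula up to a factor $1+o_{\mathbb P}(1)$, assuming power-law eigenvalues and regular eigenfunctions. The deterministic equivalents of [7, 8] also cover overparameterized regimes, but require concentration properties of the features. Sanz-Alonso [9] characterizes worst-case Matérn risks up to constants on quasi-uniform designs. Krieg and Sonnleitner [10] showed that the holes of a random design need not cost a logarithm in Sobolev approximation.

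Our proofs adapt several known ideas. We use the Hoeffding decomposition [11], together with a decay estimate in the spirit of band-matrix bounds [12] and resolvent hierarchies [13]. We extend the leave-one-out argument of [5] to many added points, using a fixed-size version of the Mecke formula [14] and a tree bound of the kind used in cluster expansions [15].

**Contributions.** We assume nothing on the eigenfunctions or on the smoothness of the target.

- We prove the conjectured lower bound at every sample size (Theorem 1).
- We show that the conjectured upper bound can fail below $\mathcal N_\star$ (Theorem 2), and prove it above $C\mathcal N_\star$ (Theorem 3). Under the interpolation property considered in [1], no logarithmic oversampling is needed (Corollary 4).
- We bound the error of the formula at every sample size, with a remainder that is attained up to a universal constant (Proposition 5).

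## 2 The Weight of Rare Designs

This section recalls the setting and the conjecture, and then gives two lower bounds.

### 2.1 Known Guarantees

Let $\varphi:\mathcal X\to\mathcal H$ be a bounded measurable map into a separable Hilbert space, with kernel $k(x,y)=\langle\varphi(x),\varphi(y)\rangle$. The following assumption is in force throughout.

**Assumption 1.** The pairs $(X_i,Y_i)_{i\le n}$ are independent copies of $(X,Y)$, where $X\sim\rho$. The target $f^*(x)=\mathbb E[Y\mid X=x]$ belongs to $L^2=L^2(\rho)$, and $\operatorname{Var}(Y\mid X)=\epsilon^2\ge0$.

Define $S:\mathcal H\to L^2$ by $S\theta=\langle\theta,\varphi(\cdot)\rangle$. Put $\Sigma=S^*S$ and $K=SS^*$, and assume $K\neq0$. As in [1], the regularization parameter is absorbed into the kernel, so the estimator is
$$
f_n=S\theta_n,\qquad \theta_n=\operatorname*{argmin}_\theta\ \frac1n\sum_{i\le n}\big(\langle\theta,\varphi(X_i)\rangle-Y_i\big)^2+\|\theta\|^2 .
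$$
We compare $\mathcal E_n=\mathbb E\|f_n-f^*\|_{L^2}^2$ with the population formula
$$
A(n,K)=\frac{\epsilon^2\mathcal N_2}{n}+\mathcal S,\qquad \mathcal N_j=\operatorname{Tr}K^j(K+1)^{-j},\qquad \mathcal S=\|(K+1)^{-1}f^*\|^2 .
$$
The *leverage profile* is
$$
N(\nu)=\mathcal N_+(K/\nu)=\operatorname*{ess\,sup}_x\|(\Sigma+\nu)^{-1/2}\varphi(x)\|^2,\qquad\nu>0 .
$$
It is nonincreasing, while $\nu N(\nu)$ is nondecreasing. We write
$$
\mathcal N_+=N(1),\qquad a_n=\frac{\mathcal N_+}{n},\qquad b_n=\frac{\mathcal N_++1}{n}.
$$
One has $\mathcal N_2\le\mathcal N_1\le\mathcal N_+$. If $\|K\|\ge1$, as assumed in the proofs of [1], then $\mathcal N_+\ge1/2$ and $b_n\le3a_n$.

Under two technical assumptions, for $f^*$ in the closure of the range of $S$, and up to an exponential remainder, the main theorem of [1] reads
$$
|\mathcal E_n-A(n,K)|\lesssim\mathcal N_1\Big(a_n\frac{\epsilon^2\mathcal N_1}{n}+a_n^{1/2}\mathcal S\Big).
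$$
When the three dimensions are comparable, this gives a small relative error for $n\gg\mathcal N_+^3$. The conjecture of [1] is that
$$
\mathcal E_n=A(n,K)\,\big(1+O(a_n)\big).\tag{1}
$$
Since $K$ is tuned with $n$, we read (1) with a constant that does not depend on $K$.

### 2.2 Two Lower Bounds

One half of (1) always holds.

**Theorem 1.** For every $n\ge1$,
$$
\mathcal E_n\ \ge\ \frac1{(1+a_n)^2}\,\frac{\epsilon^2\mathcal N_2}{n}+\frac{4+3a_n}{4+4a_n}\,\mathcal S\ \ge\ \frac{A(n,K)}{(1+a_n)^2}.
$$

The other half depends on a new quantity,
$$
\mathcal N_\star=\sup_{\nu\ge1}N(\nu)\log(e\nu),\qquad\text{which satisfies}\qquad \mathcal N_+\le\mathcal N_\star\le\sup_xk(x,x).
$$

**Theorem 2 (Failure below the threshold).** Suppose that $\|K\|\ge1$ and $n\le\mathcal N_\star$, and fix $\epsilon\ge0$. There is a regression problem on $\mathcal X$ enlarged by one atom, with noise level $\epsilon$, whose profile satisfies $N\le N'\le4N$ and whose risk satisfies
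$$
\mathcal E_n'\ \ge\ \exp\Big(\frac1{7a_n}\Big)\,A(n,K').
$$

*Proof sketch (details in Appendix A).* Theorem 1 follows from the first two Hoeffding components of the estimator and from a trace inequality. For Theorem 2, the profile leaves room for an atom of mass about $1/N(\nu)$ that carries the eigenvalue $\nu$. The sample misses it with probability about $e^{-n/N(\nu)}$, and the bias is then multiplied by $(1+\nu)^2$. ∎

The ratio $\mathcal N_\star/\mathcal N_+$ can be arbitrarily large. For instance, it diverges when a finite-rank kernel with bounded features is multiplied by a large constant. Hence (1) is false without a further condition, even for arbitrarily small $a_n$.

## 3 Sharp Picture above the Threshold

We now show that the obstruction of Theorem 2 is the only one.

### 3.1 Main Result

**Theorem 3 (Validity above the threshold).** There is a universal constant $C$ such that, whenever $n\ge C\mathcal N_\star$,
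$$
\frac{A(n,K)}{(1+a_n)^2}\ \le\ \mathcal E_n\ \le\ \big(1+3b_n+Cb_n^2\big)\,A(n,K).\tag{2}
$$
More generally, there is a universal $c>0$ with the following property. If, for some $\nu_0\ge1$,
$$
N(\nu)\log\nu\le cn\qquad\text{for all }\nu\ge\nu_0,\tag{3}
$$
then (2) holds with a constant $C$ that depends only on $\nu_0$.

*Proof sketch (details in Appendix B).* Add the penalty $s\|S\theta\|^2$, which caps the effective spectrum at $1/s$. Proposition 5 below gives the upper bound for the capped problem at $s=b_n^8$. It remains to show that the derivative of the solution in $s$ is integrable at zero. Only points near holes can make this derivative large. Around such a point we insert about $\log(1/s)$ new samples. This changes the solution by at most a power of $1/s$, while a tree count on the hat matrix gains a larger power of $s$. ∎

For $\|K\|\ge1$, Theorem 3 gives exactly (1). It needs neither the technical assumptions of [1] nor their condition on $f^*$. The factor $(1+a_n)^{-2}$ and the constant $3$ are both optimal (Appendix A.5). By Theorem 2, the condition $n\gtrsim\mathcal N_\star$ cannot be improved in terms of the profile, up to universal constants. A particular kernel may of course behave better than the worst one with its profile.

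### 3.2 Reach of the Condition

When the profile decays polynomially, the logarithm in $\mathcal N_\star$ disappears.

**Corollary 4.** Let $p,M>0$, and suppose that $\mathcal N_+(K_0/\lambda)\le c_1\lambda^{-2p}$ for all $\lambda>0$. Then (2) holds for $K=K_0/\lambda$ whenever $c_1\lambda^{-2p}\le Mn$, with $C$ depending only on $p$ and $M$.

*Proof.* We have $N(\nu)\le Mn\nu^{-2p}$, so (3) holds with some $\nu_0(p,M)$. ∎

The hypothesis follows from the interpolation property $\|K_0^pf\|_\infty^2\le c_1\|f\|^2$ with $p\le1/2$. Indeed, $\sigma^{1-2p}\le\lambda^{-2p}(\sigma+\lambda)$ for every eigenvalue $\sigma$ of $K_0$.

Consider next a translation-invariant kernel on the torus $\mathbb T^d$, with uniform inputs. The leverage does not depend on $x$, so $N(\nu)=\operatorname{Tr}K(K+\nu)^{-1}$. Since $\int_1^\infty N(\nu)\,d\nu/\nu=\log\det(1+K)$, we get
$$
\mathcal N_\star\le2\log\det(1+K).
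$$
Thus (2) holds as soon as $n\ge2C\log\det(1+K)$, with constants that do not depend on the dimension, the smoothness or the bandwidth.

For the Matérn kernel with eigenvalues $\lambda^{-1}(1+\|m\|^2)^{-\beta}$, where $m\in\mathbb Z^d$, $\beta>d/2$ and $\lambda\le1$, one has $\mathcal N_+\asymp\mathcal N_2\asymp\lambda^{-d/2\beta}$. Corollary 4 then gives (1) in the whole high-sample regime $\mathcal N_2\le n$ of [1], with a constant depending only on $d$ and $\beta$.

### 3.3 Below the Threshold

At smaller sample sizes, one extra term accounts for the holes.

**Proposition 5.** There is a universal constant $C$ such that, for every $n\ge1$,
$$
\mathcal E_n\le\Big(1+3b_n+Cb_n^2+C\|K\|^2e^{-1/b_n}\Big)A(n,K).
$$

The last term carries no dimensional factor. It is attained, up to the value of $C$, by a kernel of rank one (Appendix A.5).

## 4 Conclusion

Two different quantities govern the population formula. The leverage $\mathcal N_+$ sets its accuracy, as conjectured in [1]. The multiscale leverage $\mathcal N_\star$ sets the sample size from which this accuracy can be guaranteed.

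**Future work.** Our constant in front of $\mathcal N_\star$ is large, and its best value is unknown. Our results concern the expected risk at a positive ridge. Deviation bounds at the same threshold, and extensions to other spectral filters, are not covered here.

## Appendix A. Proofs at a Single Scale

After discarding a null set, we may assume that $\|(\Sigma+\nu)^{-1/2}\varphi(x)\|^2\le N(\nu)$ for all $x$ and $\nu$. In this appendix, $C$ denotes universal constants.

### A.1 Reductions

Let $\Sigma_r=\frac1n\sum_{i\le r}\varphi(X_i)\otimes\varphi(X_i)$ and $R_r=(\Sigma_r+1)^{-1}$. The normalization is $1/n$ for every $r$. Averaging over the noise gives
$$
\mathcal E_n=\mathcal B+\frac{\epsilon^2}{n}\mathcal V,\qquad\mathcal V=\mathbb E\|SR_n\varphi(X_n)\|^2,
$$
where $\mathcal B$ is the expected risk with noiseless labels.

For $\theta\in\mathcal H$, put $u=(\Sigma+1)^{-1}\theta$ and $\mathcal S_\theta=\|Su\|^2$. If $f^*=S\theta$, then $\mathcal B=\mathbb E\|SR_n\theta\|^2$ and $\mathcal S=\mathcal S_\theta$. The Sherman–Morrison formula gives $\mathcal V\le\mathbb E\|SR_{n-1}\varphi(X_n)\|^2$, and we have $\mathbb E\,\mathcal S_{\varphi(X_n)}=\mathcal N_2$. For such targets, a bound $\mathcal E_n\le\Gamma A(n,K)$ therefore follows from
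$$
\mathbb E\|SR_r\theta\|^2\le\Gamma\,\mathcal S_\theta\qquad\text{for all }\theta\in\mathcal H\text{ and }r\in\{n-1,n\}.\tag{4}
$$

**General targets.** It is enough to prove our bounds on $\mathcal B$ when $f^*=S\theta$. Indeed, the noiseless estimator is linear in $f^*$ and satisfies $\|f_n\|^2\le\|K\|\frac1n\sum_if^*(X_i)^2$. So $\mathcal B$ and $\mathcal S$ are continuous quadratic forms on $L^2$, and by density and scaling we may assume $|f^*|\le1$.

The features $\varphi_\delta=(\varphi,\delta f^*)$ represent $f^*$ exactly. As $\delta\to0$, their quantities $\mathcal B$, $\mathcal S$, $\mathcal N_+$ and $\|K\|$ converge to the original ones. It remains to check that (3) is preserved.

Let $\nu\ge1$, and let $g=S\theta+\tau\delta f^*$ with $\|g\|^2+\nu(\|\theta\|^2+\tau^2)\le1$. Then $|\tau|\le\nu^{-1/2}$ and $\|(\Sigma+\nu)^{1/2}\theta\|\le1+\delta$. Bounding $|g(x)|$ gives
$$
\sqrt{N_\delta(\nu)}\le(1+\delta)\sqrt{N(\nu)}+\delta\nu^{-1/2}.
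$$
So for small $\delta$, the new features satisfy (3) with $2c$ in place of $c$. Appendix B allows for this factor.

### A.2 Hoeffding levels

Fix $\theta$ and let $v=R_n\theta$. Write its Hoeffding decomposition $v=\sum_{I\subset[n]}v_I$, where $v_I$ depends only on $(X_i)_{i\in I}$ and is centered in each of these variables. Put
$$
x_\ell^2=\sum_{|I|=\ell}\mathbb E\|Sv_I\|^2,\qquad y_\ell^2=\sum_{|I|=\ell}\mathbb E\|v_I\|^2,\qquad z_\ell^2=\Big(1-\frac\ell n\Big)x_\ell^2+y_\ell^2 .
$$
Then $\mathbb E\|Sv\|^2=\sum_\ell x_\ell^2$.

Consider arrays of real random variables indexed by the pairs $(I,i)$ with $|I|=\ell$ and $i\notin I$, with squared norm $\frac1n\sum_{I,i}\mathbb E(\cdot)^2$. Define two such arrays by
$$
p_\ell=\big(\langle\varphi(X_i),v_I\rangle\big)_{I,i},\qquad\beta_{\ell+1}=\big(\langle\varphi(X_i),v_{I\cup\{i\}}\rangle\big)_{I,i},
$$
with $p_n=\beta_{n+1}=0$. Let $w_\ell=\|\beta_\ell\|$. Each set of size $\ell$ occurs $n-\ell$ times in $p_\ell$ and $\ell$ times in $\beta_\ell$. Hence
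$$
\|p_\ell\|^2=\Big(1-\frac\ell n\Big)x_\ell^2,\qquad w_\ell^2\le\ell a_n(x_\ell^2+y_\ell^2).\tag{5}
$$
Since $v$ is symmetric in the sample, $p_0$ and $\beta_1$ can be identified with elements of $L^2$. Finally, let
$$
F_\ell=\sum_{j\ge\ell}\big(\|p_j+\beta_{j+1}\|^2+y_j^2\big),\qquad T=K(K+1)^{-1}.
$$

**Lemma 6.** We have $Su=p_0+T\beta_1$. Moreover, for $1\le\ell\le n$,
$$
F_\ell=-\langle p_{\ell-1},\beta_\ell\rangle-w_\ell^2=z_\ell^2+\langle p_\ell,\beta_{\ell+1}\rangle.\tag{6}
$$

*Proof.* Taking expectations in $(\Sigma_n+1)v=\theta$ gives $(\Sigma+1)v_\emptyset+S^*\beta_1=\theta$. Applying $S(\Sigma+1)^{-1}$ proves the first claim.

Conditionally on $X_i$, the Hoeffding components of $v$ are the $v_I+v_{I\cup\{i\}}$ with $i\notin I$. So for any square-integrable $v'$, with arrays $p'$ and $\beta'$,
$$
\mathbb E\langle v',\Sigma_nv\rangle=\sum_j\langle p_j'+\beta_{j+1}',\,p_j+\beta_{j+1}\rangle .
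$$
Test the equation $(\Sigma_n+1)v=\theta$ against the centered vector $v'=\sum_{|I|\ge\ell}v_I$. This gives $\langle\beta_\ell,p_{\ell-1}+\beta_\ell\rangle+F_\ell=0$, the first equality in (6). For the second, substitute the first one, at level $\ell+1$, into $F_\ell=F_{\ell+1}+\|p_\ell+\beta_{\ell+1}\|^2+y_\ell^2$. ∎

### A.3 Proof of Theorem 1

Write $a=a_n$.

**Bias term.** By (6), $\|p_0+\beta_1/2\|^2=x_0^2-F_1-\frac34w_1^2$. By (5) and $y_1^2\le F_1$,
$$
\mathcal B\ge x_0^2+x_1^2\ge x_0^2+\frac{w_1^2}{a}-F_1=\Big\|p_0+\frac{\beta_1}2\Big\|^2+\Big(\frac34+\frac1a\Big)w_1^2 .
$$
Since $\|T-\frac12\|\le\frac12$, Lemma 6 gives $\sqrt{\mathcal S}\le\|p_0+\beta_1/2\|+w_1/2$. By Cauchy–Schwarz, $\mathcal S\le(1+\frac a{4+3a})\mathcal B$, as required.

**Variance term.** Let $(\sigma_j,\theta_j)$ be the eigenpairs of $\Sigma$ with $\sigma_j>0$. The functions $e_j=S\theta_j/\sqrt{\sigma_j}$ are orthonormal in $L^2$. Apply Bessel's inequality to the random function $SR_n\varphi(X_n)$ and the orthonormal family $e_j(X_n)e_j(\cdot)$. This gives
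$$
\mathcal V\ge\sum_j\langle\theta_j,\mathbb E[R_n\Sigma_n]\theta_j\rangle^2 .
$$
Let $P=\Sigma(\Sigma+1)^{-1}$. Since $R_n\Sigma_n=1-R_n$, Cauchy–Schwarz yields
$$
\sqrt{\mathcal V\mathcal N_2}\ge\mathcal N_1-\mathbb E\operatorname{Tr}(PR_n).\tag{7}
$$

Let $M=(\Sigma+1)^{-1/2}(\Sigma_n+1)(\Sigma+1)^{-1/2}$. Then
$$
M\succeq1-P,\qquad\mathbb EM=1,\qquad\mathbb E(M-1)^2\preceq aP,\qquad\operatorname{Tr}(PR_n)=\operatorname{Tr}\big(P(1-P)M^{-1}\big).
$$
As $M-1$ is compact, $M$ has an orthonormal eigenbasis. A unit eigenvector $g$ with eigenvalue $\sigma$ satisfies
$$
\langle g,P(1-P)g\rangle\le\langle g,Pg\rangle\big(1-\langle g,Pg\rangle\big)\le\sigma\langle g,Pg\rangle .
$$
Put $\tau=1/(1+a)$ and use the identity $\sigma^{-1}=2\tau-\tau^2\sigma+(1-\tau\sigma)^2/\sigma$. Summing over the eigenbasis gives
$$
\operatorname{Tr}(PR_n)\le\operatorname{Tr}\big(P(1-P)(2\tau-\tau^2M)\big)+\operatorname{Tr}\big(P(1-\tau M)^2\big).
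$$
The expectation of the right-hand side is at most
$$
(2\tau-\tau^2)(\mathcal N_1-\mathcal N_2)+(1-\tau)^2\mathcal N_1+\tau^2a\mathcal N_2=\mathcal N_1-\frac{\mathcal N_2}{1+a}.
$$
With (7), this proves $\mathcal V\ge\mathcal N_2/(1+a)^2$. ∎

### A.4 Proof of Proposition 5

Take any numbers $\bar N\ge\mathcal N_+$ and $\kappa\ge\|K\|$. Set $b=(\bar N+1)/n$ and $\delta=b^2+\kappa^2e^{-1/b}$. We prove (4) with
$$
\Gamma=1+3b+C\delta.\tag{8}
$$

For $r\le n$, we have $R_r\theta=u+R_r(\Sigma-\Sigma_r)u$. Since $\|SR_r^{1/2}\|^2\le\kappa$ and $\|R_r^{1/2}\Sigma_r^{1/2}\|\le1$,
$$
\mathbb E\|SR_r\theta\|^2\le(1+\kappa+\sqrt\kappa)^2\mathcal S_\theta .
$$
We may therefore assume that $b$ is below a small universal constant, and that $\mathcal S_\theta=1$. We first treat $r=n$.

Let $q=\lfloor1/(2b)\rfloor$, $\bar q=\lfloor1/b\rfloor<n$ and $\pi_\ell=\ell!\,b^\ell$. For $1\le\ell\le\bar q$, (5) gives
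$$
w_\ell^2\le\frac{\ell\bar N}{n-\ell}z_\ell^2\le\ell b\,z_\ell^2 .
$$
For $\ell\ge2$, (6) gives
$$
F_\ell\le w_\ell(z_{\ell-1}-w_\ell),\qquad F_{\ell-1}\ge z_{\ell-1}(z_{\ell-1}-w_\ell).\tag{9}
$$

**High levels.** The second inequality in (9) implies $z_{\ell-1}^2\le2F_{\ell-1}+w_\ell^2$. Hence $\pi_{\ell-1}z_{\ell-1}^2\le2\pi_{\ell-1}F_{\ell-1}+\pi_\ell z_\ell^2$ for $2\le\ell\le\bar q$. Both $F_\ell$ and $\pi_\ell$ are nonincreasing in this range, so
$$
\pi_qz_q^2\le2\bar q\pi_qF_q+\pi_\ell z_\ell^2\qquad(q\le\ell\le\bar q).
$$
Average these inequalities with weights $1/(Z\pi_\ell)$, where $Z=\sum_{\ell=q}^{\bar q}1/\pi_\ell$. Since $\sum_{\ell\ge q}z_\ell^2\le(1+\kappa)F_q$, we obtain
$$
\pi_qz_q^2\le\Delta F_q,\qquad\Delta=2\bar q\pi_q+\frac{1+\kappa}{Z}.
$$
As $b\to0$, Stirling's formula gives $b\log\pi_q\to-(1+\log2)/2\in(-0.9,-0.8)$. The central limit theorem for the Poisson law gives $Ze^{-1/b}\to1/2$. So for small $b$, we have $\Delta\le C(e^{-0.8/b}+\kappa e^{-1/b})$ and $\pi_q\ge e^{-0.9/b}$. Using $\kappa e^{-0.8/b}\le e^{-0.6/b}+\kappa^2e^{-1/b}$, we conclude that
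$$
(1+\kappa)\Delta+\Delta^2/\pi_q\le C\delta.\tag{10}
$$

**Intermediate levels.** For $1\le\ell\le q$, let $Q_\ell=(\Delta+\sum_{j=\ell}^{q-1}\pi_j)/\pi_\ell$. Then $Q_{\ell-1}=1+\ell bQ_\ell$, and we have just shown that $z_q^2\le Q_qF_q$.

Suppose that $z_\ell^2\le Q_\ell F_\ell$ for some $2\le\ell\le q$. By (9), $w_\ell^2\le\ell bQ_\ell\,w_\ell(z_{\ell-1}-w_\ell)$, so $w_\ell\le(1-1/Q_{\ell-1})z_{\ell-1}$. Using (9) again,
$$
z_{\ell-1}^2\le Q_{\ell-1}F_{\ell-1},\qquad F_\ell\le\Big(1-\frac1{Q_{\ell-1}}\Big)F_{\ell-1}=\frac{\pi_\ell Q_\ell}{\pi_{\ell-1}Q_{\ell-1}}F_{\ell-1}.
$$
By downward induction, these two inequalities hold for all $2\le\ell\le q$.

**First level.** Put $\alpha=\bar N/(n-1)\le b$. Lemma 6 gives
$$
F_1=-\langle Su,\beta_1\rangle-\langle\beta_1,(1-T)\beta_1\rangle\le w_1,\qquad x_0\le1+w_1.
$$
Since $w_1^2\le\alpha z_1^2\le\alpha Q_1F_1$, we get $F_1\le w_1\le\alpha Q_1$. Consequently $F_\ell\le\pi_\ell Q_\ell$ for $1\le\ell\le q$.

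**Summation.** We have $x_\ell^2\le2z_\ell^2$ for $\ell\le q$, and $\sum_{\ell\ge q}x_\ell^2\le\kappa F_q$. Therefore
$$
\mathbb E\|Sv\|^2\le(1+\alpha Q_1)^2+\frac n{n-1}\alpha Q_1^2+2\sum_{\ell=2}^{q-1}\pi_\ell Q_\ell^2+\kappa\Delta .
$$
For $\ell\le q$ we have $\pi_\ell\le\pi_{\ell-1}/2$. Thus $\pi_\ell Q_\ell\le2\pi_\ell+\Delta$ and $Q_1\le1+4b+\Delta/b$. With $1/n\le b$ and (10), this gives
$$
\mathbb E\|Sv\|^2\le1+3\alpha+C\big(b^2+(1+\kappa)\Delta+\Delta^2/\pi_q\big)\le1+\frac{3\bar N}{n}+C\delta .
$$

For $r=n-1$, apply this bound to $n-1$ samples with features $\sqrt{1-1/n}\,\varphi$, keeping $\bar N$ and $\kappa$. The new parameter $b'$ satisfies $b'\le2b$ and $1/b'\ge1/b-1$. Moreover,
$$
\big\|S\big((1-\tfrac1n)\Sigma+1\big)^{-1}\theta\big\|^2\le(1-\tfrac1n)^{-2}\mathcal S_\theta .
$$
The resulting factor is at most $1+(3\bar N+2)/n+C\delta$, which proves (8). ∎

### A.5 Proof of Theorem 2, and sharpness of the constants

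**Proof of Theorem 2.** Let $\kappa=\|K\|$. For $\nu'\ge\kappa$ we have $N(\nu')\le2\kappa N(\kappa)/\nu'$, and $\log(e\nu')/\nu'$ is decreasing. As $N$ is continuous, there is $\nu\in[1,\kappa]$ with $N(\nu)\log(e\nu)\ge\mathcal N_\star/2$. Put $D=4N(\nu)$. Then $D\ge2$, because $N(\nu)\ge\kappa/(\kappa+\nu)$.

Add an atom $o$ of mass $1/D$, and multiply $\rho$ by $1-1/D$. Use the features
$$
\varphi'(x)=\big((1-1/D)^{-1/2}\varphi(x),\,0\big),\qquad\varphi'(o)=\big(0,\sqrt{\nu D}\big).
$$
Then $\Sigma'=\Sigma\oplus\nu$. By the two monotonicity properties of the profile,
$$
N'(\nu')=\max\Big\{\frac{N(\nu')}{1-1/D},\ \frac{D\nu}{\nu+\nu'}\Big\}\in[N(\nu'),4N(\nu')]\qquad\text{for all }\nu'>0.
$$

Let $f^*$ be a nonzero multiple of $\mathbf 1_{\{o\}}$, so that $\mathcal S'=\|f^*\|^2/(1+\nu)^2$. With probability $(1-1/D)^n\ge4^{-n/D}$, the sample misses $o$ and the noiseless estimator is zero. The hypothesis $n\le\mathcal N_\star$ gives $e\nu\ge e^{2n/D}$. Also $n/D\ge1/(4a_n)$. Therefore
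$$
\frac{\mathcal B'}{\mathcal S'}\ge4\nu\,4^{-n/D}\ge\frac4e\,e^{(2-\log4)n/D}>e^{1/(7a_n)} .
$$
Taking the multiple large enough makes the noise term negligible. ∎

**The factor $(1+a_n)^{-2}$.** Take $D$ equally likely inputs, $k(x,y)=\bar N\mathbf 1_{x=y}$, $f^*=0$ and $\epsilon>0$. Let $D\to\infty$ with $n$ and $\bar N$ fixed. The inputs are distinct with probability tending to one. So $\mathcal N_+\to\bar N$, $D\mathcal N_2\to\bar N^2$ and $D\mathcal V\to\bar N^2/(1+\bar N/n)^2$. Here $\mathcal N_\star\le\bar N$, so the lower bound in (2) is optimal.

**The constant 3 and the exponential term.** Let $o$ be an atom of mass $1/D$, with $D\ge2$. Take $\varphi=\sqrt{\kappa D}\,\mathbf 1_{\{o\}}$, $f^*=\mathbf 1_{\{o\}}$ and $\epsilon=0$. With $t=\kappa/(1+\kappa)$, we have $\|K\|=\kappa$, $b_n=(tD+1)/n$ and
$$
\frac{\mathcal E_n}{A(n,K)}=\mathbb E(1+tW)^{-2},\qquad W=\frac Dn\operatorname{Bin}(n,1/D)-1 .
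$$
For $x>-1$, $(1+x)^{-2}\ge1-2x+3x^2-4x^3$. So the ratio is at least $1+3t^2(D-1)/n-4D^2/n^2$. Letting $n\to\infty$, and then $\kappa,D\to\infty$, shows that the constant $3$ is optimal.

If instead $n\le D^2$, the ratio is at least $\kappa^2(1-1/D)^n\ge\kappa^2e^{-n/D-1}\ge e^{-2}\kappa^2e^{-1/b_n}$. This matches the last term of Proposition 5.

## Appendix B. Proof of Theorem 3

The lower bound is Theorem 1, and the first statement of Theorem 3 follows from the second with $\nu_0=1$. By Appendix A.1, it remains to prove (4) with $\Gamma=1+3b_n+C(\nu_0)b_n^2$, assuming (3) with $2c$ in place of $c$.

Fix a universal $t_0\in(0,1)$ so small that the sequence $t_i=t_{i-1}^{11/10}$ satisfies
$$
32\,i^5\,t_{i-1}^{1/2}\le e^{-1}\qquad\text{for all }i\ge1,\tag{11}
$$
and set $c=t_0/5000$. Below, "$s$ small" means $0<s\le s_*$, where $s_*<t_0$ depends only on $\nu_0$.

### B.1 Resolvents and added points

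Let $\psi=\varphi/\sqrt n$ and $\mu=n\rho$. For $g\in\mathcal H$, write $g(x)=\langle g,\psi(x)\rangle$, so that $\int g^2d\mu=\|Sg\|^2$. For a finite list of inputs $\omega$, let $\Sigma_\omega=\sum_{x\in\omega}\psi(x)\otimes\psi(x)$. Sums over lists count multiplicities, and $+$ denotes concatenation. Define
$$
R_\omega^{\nu,t}=(\Sigma_\omega+\nu+t\Sigma)^{-1},\qquad G_\omega^{\nu,t}(x,y)=\langle\psi(x),R_\omega^{\nu,t}\psi(y)\rangle,
$$
$$
h_\omega^{\nu,t}(x)=G_\omega^{\nu,t}(x,x),\qquad\xi_\omega^{\nu,t}(x)=\int G_\omega^{\nu,t}(x,y)^2\,d\mu(y).
$$
We drop indices when they are clear. The kernel $G$ is positive semidefinite, so $G(x,y)^2\le h(x)h(y)$. Adding points to $\omega$ decreases $h$. From $R(\Sigma_\omega+t\Sigma)R\preceq R$ we get
$$
\sum_{y\in\omega}G_\omega(x,y)^2+t\,\xi_\omega(x)\le h_\omega(x).\tag{12}
$$
The function $t\mapsto h^{\nu,t}$ is convex with derivative $-\xi^{\nu,t}$, and $th^{\nu,t}$ is nondecreasing. So for $0<t\le t'$,
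$$
h^{\nu,t}\le\frac{t'}t\,h^{\nu,t'},\qquad h^{\nu,t}-h^{\nu,t'}\le t'\xi^{\nu,t}.\tag{13}
$$
For any list $\mathbf y$ and any $g\in\mathcal H$, the resolvent identity reads
$$
(R_\omega g)(x)=(R_{\omega+\mathbf y}g)(x)+\sum_{y\in\mathbf y}G_\omega(x,y)\,(R_{\omega+\mathbf y}g)(y).\tag{14}
$$

Adding points changes the sample size, so we treat all sizes together. Let $\mathbb E_r$ be the expectation when $\omega$ consists of $r$ independent inputs. For $Z(\omega)\ge0$, put
$$
\mathbf E Z=\sup_{r\ge n-1}\frac n{r+1}\,\mathbb E_rZ .
$$
This functional is monotone, positively homogeneous and subadditive. All functions of $\omega$ below are measurable and symmetric in $\omega$. For $F\ge0$ and $q\ge1$, exchangeability gives
$$
\mathbb E_r\int F(\mathbf y,\omega)\,d\mu^{\otimes q}(\mathbf y)=\frac{n^q}{(r+1)\cdots(r+q)}\,\mathbb E_{r+q}\sum_{\mathbf y}F(\mathbf y,\omega-\mathbf y),
$$
where the sum is over ordered $q$-tuples of entries of $\omega$ with distinct indices. The prefactor is at most one when $r\ge n-1$. Hence
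$$
\mathbf E\int F(\mathbf y,\omega)\,d\mu^{\otimes q}(\mathbf y)\le(q+1)\,\mathbf E\sum_{\mathbf y}F(\mathbf y,\omega-\mathbf y).\tag{15}
$$

### B.2 Counting the ways to open a hole

The next lemma is deterministic.

**Lemma 7.** Fix $(\nu,t)$, a list $\bar\omega$, an integer $m\ge1$ and $\eta>0$. Call a tuple $\mathbf y=(y_0,\dots,y_m)$ of entries of $\bar\omega$ with distinct indices *admissible* if $h_{\bar\omega-\mathbf y}(y_l)\le\eta$ for all $l$. If any one coordinate of $\mathbf y$ is a prescribed entry of $\bar\omega$, then the sum over the other coordinates satisfies
$$
\sum_{\mathbf y\text{ admissible}}\ \prod_{l=1}^mG_{\bar\omega-\mathbf y}(y_0,y_l)^2\le\big(\eta(1+m\eta)^4\big)^m .
$$

*Proof.* Fix an admissible $\mathbf y$. For $0\le j,l\le m$, write $g_l=G_{\bar\omega-\mathbf y}(y_0,y_l)$ and $H_{jl}=G_{\bar\omega}(y_j,y_l)$. Then $|g_l|\le\eta$ and $H_{ll}\le\eta$. By (14),
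$$
g_l=H_{0l}+\sum_{j=0}^mg_jH_{jl}.
$$
Split $\{0,\dots,m\}$ into a set $I\ni0$ and a nonempty complement $J$. The equations with $l\in J$ read
$$
(1-H_{JJ})\,g_J=\Big(H_{0l}+\sum_{j\in I}g_jH_{jl}\Big)_{l\in J}.
$$
By the Woodbury formula, $(1-H_{JJ})^{-1}=1+\big(G_{\bar\omega-\mathbf y_J}(y_j,y_l)\big)_{j,l\in J}$. The entries of the last matrix are at most $\eta$ in absolute value. So this inverse has $\ell^\infty\to\ell^\infty$ norm at most $1+m\eta$.

Set $\gamma_0=1+\eta$ and $\gamma_j=\eta$ for $j\ge1$. It follows that some $l\in J$ satisfies $|g_l|\le(1+m\eta)\sum_{j\in I}\gamma_j|H_{jl}|$. Since $\sum_{j\in I}\gamma_j\le1+m\eta$, Cauchy–Schwarz gives
$$
g_l^2\le(1+m\eta)^3\sum_{j\in I}\gamma_jH_{jl}^2 .
$$
Start from $I=\{0\}$, move such an $l$ into $I$, and repeat until $J$ is empty. Multiplying the resulting inequalities and expanding gives
$$
\prod_{l=1}^mg_l^2\le(1+m\eta)^{3m}\sum_{\mathsf p}\prod_{l=1}^m\gamma_{\mathsf p(l)}H_{\mathsf p(l)\,l}^2,
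$$
where $\mathsf p$ ranges over the parent maps of all trees on $\{0,\dots,m\}$ rooted at $0$.

Now fix a tree and sum over $\mathbf y$. Drop admissibility and distinctness, and keep only the constraints $h_{\bar\omega}(y_l)\le\eta$. Sum out the leaves one at a time, never choosing the prescribed vertex. By (12), each of these $m$ sums is at most $\eta$. Finally, letting each vertex choose its parent freely among the other vertices gives $\sum_{\mathsf p}\prod_l\gamma_{\mathsf p(l)}\le(1+m\eta)^m$. ∎

### B.3 Stable weights

Fix an integer $m\ge1$. A *weight* is a function $\Phi(x,\omega)\ge0$. Its mass is
$$
|\Phi|(\omega)=\int\Phi(x,\omega)\,d\mu(x)+\sum_{x\in\omega}\Phi(x,\omega).
$$
For $\Lambda\ge1$, we call $\Phi$ *$\Lambda$-stable* if, for all $x$, all $\omega$ and all lists $\mathbf y$ of $m+1$ points,
$$
\Phi(x,\omega)\le\Lambda\sum_{y\in x+\mathbf y}\Phi(y,\omega+\mathbf y).
$$
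For a random set $B=B(\omega)\subset\mathcal X$, let $\mathsf c(B)$ be the smallest constant such that
$$
\mathbf E\int_B\Phi\,d\mu\le\mathsf c(B)\,\Lambda\,\mathbf E|\Phi|
$$
for every $\Lambda$ and every $\Lambda$-stable weight with $\mathbf E|\Phi|<\infty$. The constant $\mathsf c(B)$ is monotone in $B$, and $\mathsf c(\emptyset)=0$.

**Lemma 8.** Fix $(\nu,t)$ with $0<t\le1$, and suppose that $h\le1/t$ everywhere. Let $\eta,\zeta>0$. Let $B,B'$ be random sets such that $h\le\eta$ outside $B'$ and $\xi\ge2\zeta$ on $B\setminus B'$. Then
$$
\mathsf c(B\cup B')\le2(m+2)^2\Big(\frac{\eta(1+m\eta)^4}{\zeta}\Big)^m+\Big(1+\frac{2(m+2)}{\zeta t^4}\Big)\mathsf c(B').
$$

*Proof.* Let $\Phi$ be $\Lambda$-stable. Let $U$ be the set of $x\in B\setminus B'$ such that $\int_{\mathcal X\setminus B'}G_\omega(x,y)^2d\mu(y)\ge\zeta$. On $U'=B\setminus(B'\cup U)$ we then have $\int_{B'}G_\omega(x,y)^2d\mu(y)\ge\zeta$. The set $B'$ itself contributes $\mathsf c(B')$, so it remains to treat $U$ and $U'$.

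*The set $U$.* With $\mathbf y=(y_0,\dots,y_m)$,
$$
\int_U\Phi\,d\mu\le\zeta^{-m}\int\Phi(y_0,\omega)\prod_{l=1}^mG_\omega(y_0,y_l)^2\prod_{l=0}^m\mathbf 1_{h_\omega(y_l)\le\eta}\ d\mu^{\otimes(m+1)}(\mathbf y).
$$
Stability gives $\Phi(y_0,\omega)\le2\Lambda\sum_{j=0}^m\Phi(y_j,\omega+\mathbf y)$. Apply (15) with $q=m+1$, and then, for each $j$, Lemma 7 with $y_j$ prescribed. This yields
$$
\mathbf E\int_U\Phi\,d\mu\le2\Lambda(m+1)(m+2)\Big(\frac{\eta(1+m\eta)^4}\zeta\Big)^m\,\mathbf E\sum_{y\in\omega}\Phi(y,\omega).
$$

*The set $U'$.* Define a new weight
$$
\Phi'(y,\omega)=\Phi(y,\omega)+\int\Phi(x,\omega)\,G_\omega(x,y)^2\,d\mu(x).
$$
By Fubini, $\int_{U'}\Phi\,d\mu\le\zeta^{-1}\int_{B'}\Phi'\,d\mu$. By (12), $|\Phi'|\le2t^{-2}|\Phi|$ and $\xi\le t^{-2}$.

We check that $\Phi'$ is stable. Let $\mathbf y$ have $m+1$ points, and denote by a bar the quantities evaluated at $\omega+\mathbf y$. By (14) and $|G|\le1/t$,
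$$
G_\omega(x,y)^2\le(m+2)t^{-2}\sum_{y'\in y+\mathbf y}\bar G(x,y')^2 .
$$
Therefore
$$
\begin{aligned}
\Phi'(y,\omega)&\le\Lambda\sum_{y'\in y+\mathbf y}\bar\Phi(y')+\Lambda\,\xi_\omega(y)\sum_{y'\in\mathbf y}\bar\Phi(y')+\Lambda\int\bar\Phi(x)\,G_\omega(x,y)^2d\mu(x)\\
&\le\Lambda(m+2)t^{-2}\sum_{y'\in y+\mathbf y}\Phi'(y',\omega+\mathbf y).
\end{aligned}
$$
The definition of $\mathsf c(B')$, applied to $\Phi'$, now gives
$$
\mathbf E\int_{U'}\Phi\,d\mu\le\frac{2(m+2)}{\zeta t^4}\,\mathsf c(B')\,\Lambda\,\mathbf E|\Phi|.\qquad∎
$$

### B.4 Holes carry little weight

**Lemma 9.** Let $s$ be small, $L=\log(1/s)$ and $m=\lceil60L\rceil$. There is a random set $B_\star$ with $\mathsf c(B_\star)\le s^4$, outside which
$$
h^{1,s}\le s^{-1/40}\qquad\text{and}\qquad\xi^{1,s}\le s^{-1/4}.
$$
Moreover, $h^{1,s}\le1/s$ everywhere.

*Proof.* Put $\nu=s^{-1/40}$, which exceeds $\nu_0$ for small $s$. The hypothesis on the profile, together with $m\le61L$, gives
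$$
\frac{N(\nu)}n\le\frac{80c}{L}\le\frac{t_0}{m}\le1 .
$$
For $t\le1$ we have $\nu+t\Sigma\succeq t(\nu+\Sigma)$, so $h^{\nu,t}\le N(\nu)/(nt)\le1/t$. Likewise $1+s\Sigma\succeq s(\nu+\Sigma)$, so $h^{1,s}\le1/s$.

Define $B_i=\{x:h^{\nu,t_i}(x)>(i+1)/m\}$. The bounds above show that $B_0=\emptyset$. For $i\ge1$, (13) shows that Lemma 8 applies at $(\nu,t_i)$ to the pair $(B_i,B_{i-1})$, with
$$
\eta=\frac im\,t_{i-1}^{-1/10},\qquad\zeta=\frac1{2mt_{i-1}} .
$$
By (11), $\eta(1+m\eta)^4/\zeta\le32i^5t_{i-1}^{1/2}\le e^{-1}$. Hence
$$
\mathsf c(B_i)\le2(m+2)^2e^{-m}+5(m+2)^2t_i^{-4}\,\mathsf c(B_{i-1}),
$$
and by induction
$$
\mathsf c(B_i)\le e^{-m}\prod_{j=1}^i7(m+2)^2t_j^{-4}.
$$

Let $i_*$ be the first index with $t_{i_*}\le s$. Then $t_{i_*}\ge s^{11/10}$ and $i_*=O(\log L)$. Summing a geometric series in the exponent gives $\prod_{j=1}^{i_*}t_j^{-4}\le t_{i_*}^{-44}\le s^{-49}$. For small $s$ we also have $(7(m+2)^2)^{i_*}\le s^{-1}$ and $i_*+1\le m$. Since $e^{-m}\le s^{60}$,
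$$
\mathsf c(B_{i_*})\le s^{10}.
$$

Outside $B_{i_*}$, we have $h^{1,s}\le\nu h^{\nu,s}\le\nu h^{\nu,t_{i_*}}\le\nu$. Apply Lemma 8 once more, at $(1,s)$, with
$$
B=\{\xi^{1,s}>s^{-1/4}\},\qquad B'=B_{i_*},\qquad\eta=\nu,\qquad\zeta=s^{-1/4}/2 .
$$
For small $s$, $\eta(1+m\eta)^4/\zeta\le32m^4s^{1/8}\le e^{-1}$. So $B_\star=B\cup B_{i_*}$ satisfies
$$
\mathsf c(B_\star)\le2(m+2)^2s^{60}+\big(1+4(m+2)s^{-4}\big)s^{10}\le s^4.\qquad∎
$$

### B.5 Bounding the derivative

Fix $\theta$, and recall that $u=(\Sigma+1)^{-1}\theta$. For $s\ge0$, put
$$
v^s_\omega=R^{1,s}_\omega\theta,\qquad\dot v^s_\omega=\partial_sv^s_\omega=-R^{1,s}_\omega\Sigma v^s_\omega,\qquad\Theta(s)=\mathbf E\|Sv^s\|^2+\mathcal S_\theta .
$$
Note that $\Theta(s)\le2\|K\|\|\theta\|^2$ for all $s$.

**Lemma 10.** For small $s$, $\mathbf E\|S\dot v^s\|^2\le s^{-3/2}\Theta(s)$.

*Proof.* We drop the superscripts, and take $m$ and $B_\star$ from Lemma 9. Since $\|SRS^*\|\le1/s$ and $R\Sigma_\omega R\preceq R$,
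$$
\|S\dot v\|^2\le s^{-2}\|Sv\|^2,\qquad\sum_{x\in\omega}\dot v_\omega(x)^2\le s^{-1}\|Sv\|^2.\tag{16}
$$

*Outside $B_\star$.* By (14), $v_\omega(x)=(1+h_\omega(x))\,v_{\omega+x}(x)$. In particular $|v_{\omega+x}(x)|\le|v_\omega(x)|$. Differentiating in $s$ gives
$$
\dot v_\omega(x)=(1+h_\omega(x))\,\dot v_{\omega+x}(x)-\xi_\omega(x)\,v_{\omega+x}(x).
$$
For $x\notin B_\star$, it follows that $\dot v_\omega(x)^2\le8s^{-1/20}\dot v_{\omega+x}(x)^2+2s^{-1/2}v_\omega(x)^2$. By (15) with $q=1$, and then (16),
$$
\mathbf E\int_{\mathcal X\setminus B_\star}\dot v^2d\mu\le\big(16s^{-21/20}+2s^{-1/2}\big)\Theta(s).\tag{17}
$$

*On $B_\star$.* Consider the weight $\Phi(x,\omega)=v_\omega(x)^2+s^2\dot v_\omega(x)^2$. We have $|G|\le s^{-1}$ and $|\partial_sG(x,y)|\le\sqrt{\xi(x)\xi(y)}\le s^{-2}$. Denote again by a bar the quantities at $\omega+\mathbf y$. Identity (14) and its derivative give
$$
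|v(x)|\le|\bar v(x)|+\frac1s\sum_{y\in\mathbf y}|\bar v(y)|,\qquad s|\dot v(x)|\le s|\dot{\bar v}(x)|+\frac1s\sum_{y\in\mathbf y}\big(s|\dot{\bar v}(y)|+|\bar v(y)|\big).
$$
By Cauchy–Schwarz, $\Phi$ is $3(m+2)s^{-2}$-stable.

To bound its mass, write the equation defining $v$ as $\Sigma_\omega v+(v-u)=\Sigma(u-sv)$. Pairing it with $v-u$ gives
$$
\frac12\sum_{x\in\omega}\big(v(x)^2-u(x)^2\big)\le\langle v-u,\Sigma_\omega v\rangle\le\big(\|Sv\|+\|Su\|\big)^2 .
$$
With (16), this shows that $|\Phi|\le7\|Sv\|^2+4\mathcal S_\theta+\sum_{x\in\omega}u(x)^2$. Since $\mathbb E_r\sum_{x\in\omega}u(x)^2=\frac rn\mathcal S_\theta$, we get $\mathbf E|\Phi|\le7\Theta(s)$. Lemma 9 now yields
$$
\mathbf E\int_{B_\star}\dot v^2d\mu\le s^{-2}\cdot s^4\cdot3(m+2)s^{-2}\cdot7\Theta(s)=21(m+2)\Theta(s).\tag{18}
$$
For small $s$, the sum of (17) and (18) is at most $s^{-3/2}\Theta(s)$. ∎

### B.6 Removing the cap

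Decrease $s_*$ so that $4s_*^{1/4}\le1/2$. Let $\bar\Theta=\sup_{0\le s\le s_*}\Theta(s)$, which is finite. By Minkowski's inequality and Lemma 10, for $0\le s'\le s\le s_*$,
$$
\big(\mathbf E\|S(v^s-v^{s'})\|^2\big)^{1/2}\le\bar\Theta^{1/2}\int_0^s\tau^{-3/4}d\tau=4s^{1/4}\bar\Theta^{1/2}.\tag{19}
$$
Taking $s=s_*$ gives $\bar\Theta^{1/2}\le\Theta(s_*)^{1/2}+\bar\Theta^{1/2}/2$, so $\bar\Theta\le4\Theta(s_*)$.

For $0<s\le1$, the identity $v^s=u+R^{1,s}\big((1-s)\Sigma-\Sigma_\omega\big)u$ gives
$$
\|Sv^s\|\le s^{-1}\|Su\|+s^{-1/2}\Big(\sum_{x\in\omega}u(x)^2\Big)^{1/2}.
$$
Hence $\Theta(s_*)\le5s_*^{-2}\mathcal S_\theta$, and
$$
\bar\Theta\le20s_*^{-2}\mathcal S_\theta.\tag{20}
$$

Now let $r\in\{n-1,n\}$, so that $\mathbb E_r\le2\mathbf E$ and $v^0=R_r\theta$. If $b_n^8>s_*$, then (20) already gives (4) with $\Gamma=C(\nu_0)b_n^2$.

Otherwise take $s=b_n^8$. Apply (4), with the constant (8), to the features $(1+s\Sigma)^{-1/2}\varphi$ and the parameter $(1+s\Sigma)^{-1/2}\theta$. Their covariance has norm at most $1/s$, their leverage is at most $\mathcal N_+$, and their population bias is at most $\mathcal S_\theta$. Their empirical bias is $\|Sv^s\|^2$. Therefore
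$$
\mathbb E_r\|Sv^s\|^2\le\big(1+3b_n+Cb_n^2+Cb_n^{-16}e^{-1/b_n}\big)\mathcal S_\theta\le\big(1+3b_n+C'b_n^2\big)\mathcal S_\theta .
$$
By (19) and (20),
$$
\big(\mathbb E_r\|S(v^0-v^s)\|^2\big)^{1/2}\le C(\nu_0)\,b_n^2\,\mathcal S_\theta^{1/2}.
$$
The triangle inequality gives (4) with $\Gamma=1+3b_n+C(\nu_0)b_n^2$. This completes the proof of Theorem 3. ∎
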